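\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bbe}{\bm\beta}
\newcommand{\bep}{\bm\varepsilon}
\newcommand{\bth}{\bm\theta}
\newcommand{\bde}{\bm\delta}
\newcommand{\bDe}{\bm\Delta}
\newcommand{\bSi}{\bm\Sigma}
\newcommand{\bPsi}{\bm\Psi}
\newcommand{\bPsih}{\widehat{\bm\Psi}}
\newcommand{\EB}{\widehat{\bm\theta}_a^{EB}}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\A}{\bm A}
\newcommand{\B}{\bm B}
\newcommand{\D}{\bm D}
\newcommand{\G}{\bm G}
\newcommand{\I}{\bm I}
\newcommand{\Q}{\bm Q}
\newcommand{\T}{\bm T}
\newcommand{\U}{\bm U}
\newcommand{\V}{\bm V}
\newcommand{\W}{\bm W}
\newcommand{\X}{\bm X}
\newcommand{\Z}{\bm Z}
\newcommand{\Vh}{\widehat{\bm V}}
\newcommand{\Wh}{\widehat{\bm W}}
\newcommand{\zero}{\bm 0}
\newcommand{\tr}{\operatorname{tr}}
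\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{On a Short Derivation of the Mean Squared Error Matrix in a Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the multivariate Fay-Herriot model with an unstructured covariance matrix of random effects, Ito and Kubokawa (2018a) approximated the mean squared error matrix (MSEM) of the empirical best linear unbiased predictor (EBLUP) with error $O(m^{-3/2})$, where $m$ is the number of areas.
They also gave an estimator of the MSEM with bias of the same order.
We give a short, self-contained proof of both results under their conditions.
The target area is left out of the linear terms of the parameter estimators, and the two second-order terms of the MSEM then come from one conditional expectation.
The Kackar-Harville decomposition and the calculation of sixth-order normal moments are not needed, and all remainders are bounded in moments.
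\end{abstract}

\section{Introduction}

In small area estimation, a noisy survey estimate is stabilized by shrinking it toward a regression fitted to all the areas.
The area-level model of Fay and Herriot (1979) and its multivariate version, due to Fay (1987), lead in this way to the empirical best linear unbiased predictor (EBLUP).
Estimating the model parameters from $m$ areas adds terms of order $m^{-1}$ to the mean squared error, and a measure of uncertainty has to account for them.
Rao and Molina (2015) give a general account.

\medskip
Kackar and Harville (1984) split the mean squared error of the EBLUP into that of the best linear unbiased predictor (BLUP) and the mean squared difference between the two predictors.
Prasad and Rao (1990) approximated the second part for moment estimators of the variance components, and Datta and Lahiri (2000) and Das, Jiang and Rao (2004) did so for likelihood-based estimators.
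Multivariate models were studied by Datta, Day and Basawa (1999) and Benavent and Morales (2016).
For an unstructured covariance matrix estimated by the moment method, Ito and Kubokawa (2018a, Theorems 2 and 3) obtained explicit formulas for the second-order approximation of the mean squared error matrix (MSEM) and for its second-order unbiased estimator.
Ito and Kubokawa (2018b, Lemma 3) stated these results for a class of even, translation invariant estimators, in a form which shows that one quadratic moment governs both.

\medskip
Both of these papers follow the Kackar-Harville route.
The proof in Ito and Kubokawa (2018a) uses the independence of the generalized least squares estimator and the ordinary least squares residuals.
It expands the difference of two generalized least squares estimators twice, first to order $m^{-1/2}$ and then to order $m^{-1}$.
It next evaluates a double sum of sixth-order normal moments for the MSEM, and another double sum for the bias of the plug-in estimator.
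Sixth-order moments are also used by Das, Jiang and Rao (2004, Lemma 3.1).

\medskip
In this paper, we prove the same two theorems without these steps.
The BLUP does not enter the argument.
We compare the EBLUP directly with the Bayes estimator through the exact identity (\ref{eqn:key}), and replace the estimation errors of both parameters by sums over the areas \emph{other than the target area}.
Given those areas, the resulting expression is affine in the observation of the target area, so its second moment can be read off.
Only a fourth-order moment has to be computed, and it serves for both theorems.

\medskip
Centering at the Bayes estimator is standard in empirical Bayes theory.
The idea of passing to an estimator that is independent of the target area is also known; Jiang and Lahiri (2001) used it for binary data.
Here the deletion is made only in the linear terms, so no delete-one estimator has to be analyzed.
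The remainders are handled by matrix bounds that hold for every nonnegative definite estimate, so no exceptional event has to be treated separately.
Apart from elementary facts on matrices and normal vectors, the only result we quote is the Marcinkiewicz-Zygmund inequality.

\medskip
Section \ref{sec:EBLUP} describes the model and linearizes the parameter estimators.
The approximation of the MSEM is proved in Section \ref{sec:MSE}, and the second-order unbiasedness of its estimator in Section \ref{sec:est}.

\section{EBLUP and Linearization of Parameter Estimators}
\label{sec:EBLUP}

The model for the $k$-variate observations $\by_1,\ldots,\by_m$ is
\[
\by_i=\X_i\bbe+\bv_i+\bep_i,\qquad
\bv_i\sim{\cal N}_k(\zero,\bPsi),\qquad
\bep_i\sim{\cal N}_k(\zero,\D_i),
\]
with all the $\bv_i$ and $\bep_i$ independent.
The $k\times s$ matrices $\X_i$ and the matrices $\D_i$ are known, while $\bbe$ and the positive definite matrix $\bPsi$ are unknown.
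Put $\X=(\X_1^\top,\ldots,\X_m^\top)^\top$ and
\[
\bSi_i=\bPsi+\D_i,\qquad \W_i=\bSi_i^{-1},\qquad
\V=\Big(\sum_{i=1}^m\X_i^\top\W_i\X_i\Big)^{-1},\qquad
\Q=(\X^\top\X)^{-1}.
\]
The vectors $\bu_i=\by_i-\X_i\bbe$ are independent with distributions ${\cal N}_k(\zero,\bSi_i)$.
The target is $\bth_a=\X_a\bbe+\bv_a$ for a given area $a$, and its Bayes estimator is $\bth_a^*=\by_a-\D_a\W_a\bu_a$.

\medskip
With $\widetilde\bbe=\Q\sum_i\X_i^\top\by_i$, the two estimators of $\bPsi$ in Ito and Kubokawa (2018a) are
\[
\bPsih_0=\frac1m\sum_{i=1}^m\big\{(\by_i-\X_i\widetilde\bbe)(\by_i-\X_i\widetilde\bbe)^\top-\D_i\big\},
\qquad
\bPsih_1=\bPsih_0-\B(\bPsih_0),
\]
where
\[
\B(\bPsi)=\frac1m\sum_{i=1}^m\Big\{\X_i\Q\Big(\sum_{j=1}^m\X_j^\top\bSi_j\X_j\Big)\Q\X_i^\top
-\bSi_i\X_i\Q\X_i^\top-\X_i\Q\X_i^\top\bSi_i\Big\}.
\]
Let $\bPsih$ be either of them, and set ${\rm Bias}(\bPsi)=\B(\bPsi)$ for $\bPsih_0$ and ${\rm Bias}(\bPsi)=\zero$ for $\bPsih_1$.
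Let $\bPsih^+$ be $\bPsih$ with its negative eigenvalues replaced by zero, and let $\Wh_i$ and $\Vh$ be the values of $\W_i$ and $\V$ at $\bPsih^+$.
The EBLUP is
\[
\EB=\by_a-\D_a\Wh_a(\by_a-\X_a\widehat\bbe),\qquad
\widehat\bbe=\Vh\sum_{i=1}^m\X_i^\top\Wh_i\by_i.
\]

The target area, with its covariate matrix $\X_a$, is held fixed as $m\to\infty$.
The conditions are those of Ito and Kubokawa (2018a):

\smallskip
(H1)\ The dimensions $k$ and $s$ are fixed.

(H2)\ $\underline d\,\I_k\le\D_i\le\overline d\,\I_k$ for all $i$, with positive constants $\underline d$, $\overline d$ free of $m$.

(H3)\ $\X^\top\X$ is invertible, and $\X^\top\X/m$ has a positive definite limit.

\smallskip\noindent
Writing $|\cdot|$ for the spectral norm, we have $\sum_i|\X_i|^2\le\tr(\X^\top\X)$ and $\V\le(|\bPsi|+\overline d)\Q$.
Together with the Cauchy-Schwarz inequality, this gives
\begin{equation}
\sum_i|\X_i|^2=O(m),\quad \sum_i|\X_i|=O(m),\quad \Q=O(m^{-1}),\quad \V=O(m^{-1}).
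\label{eqn:orders}
\end{equation}

\medskip
The estimation errors are denoted by $\bDe=\bPsih^+-\bPsi$ and $\bde=\widehat\bbe-\bbe$.
Since $\bPsi$ and $\bPsih^+$ are nonnegative definite, $|\W_i|$ and $|\Wh_i|$ are at most $1/\underline d$.
The formula for a difference of inverses, used twice, gives
\begin{equation}
\W_i-\Wh_i=\Wh_i\bDe\W_i=\W_i(\bDe-\bDe\Wh_i\bDe)\W_i.
\label{eqn:inv}
\end{equation}
For $\eta=|\bDe|/\underline d$ we have $\pm\bDe\le\eta\D_i$, so each of $\bPsi+\D_i$ and $\bPsih^++\D_i$ is at most $1+\eta$ times the other.
Inverting, summing and inverting again, we obtain $(1+\eta)^{-1}\V\le\Vh\le(1+\eta)\V$.
Hence, for every value of the data,
\begin{equation}
|\Wh_i-\W_i|\le|\bDe|/\underline d^{\,2},\qquad |\Vh-\V|\le|\V|\,|\bDe|/\underline d.
\label{eqn:lip}
\end{equation}

\medskip
Since expectations of remainders will be taken, we measure them in moments.
For a random matrix $\Z$ of fixed size, let $\|\Z\|_p=(E|\Z|^p)^{1/p}$, and write $\Z=O_L(r_m)$ if $\|\Z\|_p=O(r_m)$ for every $p\ge2$.
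For matrices indexed by $i$, the bound is meant to be uniform in $i$.
By the Minkowski and H\"older inequalities, these orders add and multiply whatever the dependence between the terms, and $E[O_L(r_m)]=O(r_m)$.

\begin{lem}
\label{lem:sum}
Let $\A_1,\ldots,\A_m$ be nonrandom matrices with $\sum_i|\A_i|^2=O(m)$, and let $\U_1,\ldots,\U_m$ be independent random matrices with mean zero and $\U_i=O_L(1)$, all of fixed sizes.
If $\Z=O_L(r_m)$, then $\sum_i\A_i\Z\U_i=O_L(m^{1/2}r_m)$, even when $\Z$ depends on the $\U_i$.
\end{lem}

{\bf Proof}.\ \
We use the Marcinkiewicz-Zygmund inequality (Chow and Teicher, 1997, Section 10.3) in the following form: for $p\ge2$ and independent real variables $\xi_i$ with mean zero, $\|\sum_i\xi_i\|_p^2\le C_p\sum_i\|\xi_i\|_p^2$, where $C_p$ depends only on $p$.
Expanding $\Z=\sum_{j,l}z_{jl}\bm E_{jl}$ in matrix units, we have
\[
\sum_i\A_i\Z\U_i=\sum_{j,l}z_{jl}\sum_i\A_i\bm E_{jl}\U_i.
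\]
Each inner sum is $O_L(m^{1/2})$ by the inequality applied to its entries, and $z_{jl}=O_L(r_m)$.
\hfill$\Box$

\bigskip
We approximate $\bDe$ and $\bde$ by
\[
\T=\frac1m\sum_{i\ne a}(\bu_i\bu_i^\top-\bSi_i)
\qquad\text{and}\qquad
\bb=\V\sum_{i\ne a}\X_i^\top\W_i\bu_i.
\]
Both are $O_L(m^{-1/2})$ by Lemma \ref{lem:sum} with $\Z=\I_k$, and the pair $(\T,\bb)$ is independent of $\bu_a$.

\begin{thm}
\label{thm:lin}
Assume {\rm (H1)}-{\rm (H3)}. For either choice of $\bPsih$,

{\rm (1)}\ $\bDe=\T+O_L(m^{-1})$ and $E[\bDe]={\rm Bias}(\bPsi)+O(m^{-3/2})$;

{\rm (2)}\ $\bde=\bb+O_L(m^{-1})$.
\end{thm}

{\bf Proof}.\ \
Let $\bc=\widetilde\bbe-\bbe=\Q\sum_i\X_i^\top\bu_i$, which is $O_L(m^{-1/2})$ by Lemma \ref{lem:sum}.
Then
\[
m(\bPsih_0-\bPsi)=\sum_i(\bu_i\bu_i^\top-\bSi_i)
-\sum_i(\X_i\bc\bu_i^\top+\bu_i\bc^\top\X_i^\top)+\sum_i\X_i\bc\bc^\top\X_i^\top.
\]
The first sum is $m\T+O_L(1)$, the second is $O_L(1)$ by Lemma \ref{lem:sum} with $\Z=\bc$, and the third is $O_L(1)$ by (\ref{eqn:orders}).
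The expectation of the right side is $m\B(\bPsi)$, because $E[\bc\bu_i^\top]=\Q\X_i^\top\bSi_i$ and $E[\bc\bc^\top]=\Q(\sum_j\X_j^\top\bSi_j\X_j)\Q$.
Thus part (1) holds with $\bPsih_0-\bPsi$ in place of $\bDe$.
By (\ref{eqn:orders}), $\B(\cdot)$ is an affine map with coefficients of order $m^{-1}$.
Hence $\bPsih_1=\bPsih_0-\B(\bPsi)+O_L(m^{-3/2})$, and part (1) holds for $\bPsih_1-\bPsi$ as well.
If $\lambda>0$ is the least eigenvalue of $\bPsi$, that of $\bPsih$ is at least $\lambda-|\bPsih-\bPsi|$, so
\[
|\bPsih^+-\bPsih|\le\max\{0,|\bPsih-\bPsi|-\lambda\}\le|\bPsih-\bPsi|^3/\lambda^2=O_L(m^{-3/2}).
\]
This proves part (1). In particular, $\bDe=O_L(m^{-1/2})$.

\medskip
For part (2), identity (\ref{eqn:inv}) gives
\[
\sum_i\X_i^\top(\W_i-\Wh_i)\bu_i
=\sum_i\X_i^\top\W_i\bDe\W_i\bu_i-\sum_i\X_i^\top\W_i\bDe\Wh_i\bDe\W_i\bu_i.
\]
On the right, the first sum is $O_L(1)$ by Lemma \ref{lem:sum} with $\Z=\bDe$, and the second is $O_L(m^{-1}\sum_i|\X_i|)=O_L(1)$.
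Also $\X_a^\top\W_a\bu_a=O_L(1)$.
Therefore, by (\ref{eqn:lip}),
\begin{align*}
\bde=\Vh\sum_i\X_i^\top\Wh_i\bu_i
&=\big\{\V+O_L(m^{-3/2})\big\}\Big\{\sum_{i\ne a}\X_i^\top\W_i\bu_i+O_L(1)\Big\}\\
&=\bb+O_L(m^{-1}),
\end{align*}
since $\V=O(m^{-1})$ and the sum over $i\ne a$ is $O_L(m^{1/2})$.
\hfill$\Box$

\section{Approximation of Mean Squared Error Matrix}
\label{sec:MSE}

Let ${\rm MSEM}(\EB)=E[(\EB-\bth_a)(\EB-\bth_a)^\top]$, and define
\begin{align*}
\G_{1a}(\bPsi)&=\bPsi\W_a\D_a=\D_a-\D_a\W_a\D_a,\\
\G_{2a}(\bPsi)&=\D_a\W_a\X_a\V\X_a^\top\W_a\D_a,\\
\G_{3a}(\bPsi)&=\frac1{m^2}\D_a\W_a\Big[\sum_{i=1}^m\big\{\bSi_i\W_a\bSi_i+\tr(\bSi_i\W_a)\bSi_i\big\}\Big]\W_a\D_a.
\end{align*}
The next statement is Theorem 2 of Ito and Kubokawa (2018a).

\begin{thm}
\label{thm:MSE}
Assume {\rm (H1)}-{\rm (H3)}. For either choice of $\bPsih$,
\[
{\rm MSEM}(\EB)=\G_{1a}(\bPsi)+\G_{2a}(\bPsi)+\G_{3a}(\bPsi)+O(m^{-3/2}).
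\]
\end{thm}

{\bf Proof}.\ \
The error $\bth_a^*-\bth_a=\bep_a-\D_a\W_a\bu_a$ of the Bayes estimator has mean zero and covariance matrix $\G_{1a}(\bPsi)$.
It is uncorrelated with every $\bu_i$, and so by normality it is independent of the data.
Thus ${\rm MSEM}(\EB)=\G_{1a}(\bPsi)+E[\be\be^\top]$ for $\be=\EB-\bth_a^*$.
By (\ref{eqn:inv}), we have exactly
\begin{equation}
\be=\D_a\W_a\bu_a-\D_a\Wh_a(\bu_a-\X_a\bde)=\D_a\Wh_a(\bDe\W_a\bu_a+\X_a\bde).
\label{eqn:key}
\end{equation}
Theorem \ref{thm:lin} and (\ref{eqn:lip}) turn this into
\[
\be=\D_a\W_a\bz+O_L(m^{-1}),\qquad \bz=\T\W_a\bu_a+\X_a\bb=O_L(m^{-1/2}).
\]
Given $(\T,\bb)$, the vector $\bz$ has mean $\X_a\bb$ and covariance matrix $\T\W_a\bSi_a\W_a\T=\T\W_a\T$.
Hence
\begin{equation}
E[\be\be^\top]=\D_a\W_a\big\{\X_aE[\bb\bb^\top]\X_a^\top+E[\T\W_a\T]\big\}\W_a\D_a+O(m^{-3/2}).
\label{eqn:two}
\end{equation}

It remains to identify the two terms.
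Since $E[\bb\bb^\top]=\V-\V\X_a^\top\W_a\X_a\V$, the first is $\G_{2a}(\bPsi)+O(m^{-2})$.
For the second, the coordinates of a centered normal vector with covariances $\sigma_{pq}$ satisfy ${\rm Cov}(u_pu_q,u_ru_t)=\sigma_{pr}\sigma_{qt}+\sigma_{pt}\sigma_{qr}$.
Multiplying by the $(q,r)$ entry of $\W_a$ and summing over $q$ and $r$, we get
\[
E[(\bu_i\bu_i^\top-\bSi_i)\W_a(\bu_i\bu_i^\top-\bSi_i)]=\bSi_i\W_a\bSi_i+\tr(\bSi_i\W_a)\bSi_i.
\]
The summands of $\T$ are independent with mean zero, so
\begin{equation}
\D_a\W_aE[\T\W_a\T]\W_a\D_a=\G_{3a}(\bPsi)+O(m^{-2}),
\label{eqn:G3}
\end{equation}
where the error comes from the omitted term $i=a$.
\hfill$\Box$

\bigskip
No uniform bound on the covariates of the other areas was used, and the remainder is uniform over all target areas with $|\X_a|$ below a given constant.
The convention that $\X_a$ does not grow with $m$, which is implicit in Ito and Kubokawa (2018a), cannot simply be dropped.
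Take $k=s=1$, $\bPsi=\D_i=1$, $\X_a=\sqrt m$ and $\X_i=0$ for $i\ne a$.
Then $\EB=\by_a$ and ${\rm MSEM}(\EB)=1=\G_{1a}+\G_{2a}$, whereas $\G_{3a}=1/m$.

\section{Second-order Unbiased Estimation of Mean Squared Error Matrix}
\label{sec:est}

Put $\G_{4a}(\bPsi)=-\D_a\W_a{\rm Bias}(\bPsi)\W_a\D_a$ and
\[
{\rm msem}(\EB)=\G_{1a}(\bPsih^+)+\G_{2a}(\bPsih^+)+2\G_{3a}(\bPsih^+)+\G_{4a}(\bPsih^+).
\]
Theorem 3 of Ito and Kubokawa (2018a) now follows with no further calculation of moments.

\begin{thm}
\label{thm:est}
Assume {\rm (H1)}-{\rm (H3)}. For either choice of $\bPsih$,
\begin{align*}
E[\G_{1a}(\bPsih^+)+\G_{3a}(\bPsih^+)+\G_{4a}(\bPsih^+)]&=\G_{1a}(\bPsi)+O(m^{-3/2}),\\
E[{\rm msem}(\EB)]&={\rm MSEM}(\EB)+O(m^{-3/2}).
\end{align*}
\end{thm}

{\bf Proof}.\ \
By (\ref{eqn:inv}),
\[
\G_{1a}(\bPsih^+)-\G_{1a}(\bPsi)=\D_a\W_a(\bDe-\bDe\Wh_a\bDe)\W_a\D_a.
\]
Theorem \ref{thm:lin} and (\ref{eqn:lip}) give $E[\bDe]={\rm Bias}(\bPsi)+O(m^{-3/2})$ and $\bDe\Wh_a\bDe=\T\W_a\T+O_L(m^{-3/2})$.
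Hence, by (\ref{eqn:G3}),
\begin{equation}
E[\G_{1a}(\bPsih^+)]=\G_{1a}(\bPsi)-\G_{4a}(\bPsi)-\G_{3a}(\bPsi)+O(m^{-3/2}).
\label{eqn:EG1}
\end{equation}

The matrices $\bSi_i$, $\W_a$, $m\V$ and $m\,{\rm Bias}(\bPsi)$ are bounded.
When $\bPsi$ is replaced by $\bPsih^+$, each changes by at most a constant times $|\bDe|=O_L(m^{-1/2})$, by (\ref{eqn:lip}) and because $m\B(\cdot)$ is affine with bounded coefficients.
The entries of $m\G_{2a}$, $m\G_{3a}$ and $m\G_{4a}$ are fixed polynomials in the entries of these matrices and of $\D_a$ and $\X_a$, averaged over $i$ in the case of $m\G_{3a}$.
They too change by $O_L(m^{-1/2})$, so
\begin{equation}
E[\G_{ja}(\bPsih^+)]=\G_{ja}(\bPsi)+O(m^{-3/2}),\qquad j=2,3,4.
\label{eqn:EGj}
\end{equation}
Equations (\ref{eqn:EG1}) and (\ref{eqn:EGj}) give the first assertion and, with Theorem \ref{thm:MSE}, the second.
\hfill$\Box$

\bigskip
We have kept the truncated estimator $\bPsih^+$ in every inverse, whereas the original proofs pass to $\bPsih$.
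This is what makes (\ref{eqn:lip}) valid for all data, and it also guarantees that the expectations exist.
For example, if $k=1$, $m>s$ and $\D_a$ is smaller than the average of the $\D_i$, then $\bPsih_0+\D_a$ has a density that is continuous and positive at zero, so $\G_{1a}(\bPsih_0)$ is not integrable.

\end{document}
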